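\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\vt}{\vartheta}
\newcommand{\toD}{\overset{\mathcal D}{\longrightarrow}}
\newcommand{\toP}{\overset{\P}{\longrightarrow}}
\newcommand{\toas}{\overset{a.s.}{\longrightarrow}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumptionA}{Assumption A}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A short proof of the limit theorem for the\\[1mm]
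Whittle function of $\alpha$-stable CARMA processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we revisit Whittle estimation for equidistantly sampled symmetric
$\alpha$-stable CARMA processes. \citet{FM} showed that the Whittle function converges
weakly to a random $\alpha/2$-stable function, and concluded that the Whittle estimator is
in general inconsistent. We give a short proof of their limit theorem which needs no limit
theory for sample autocovariances. Pairing the observations with an independent stationary
Gaussian sequence gives an exact formula for the Laplace transform of the Whittle function,
and the ergodic theorem gives its limit. We deduce a necessary and sufficient condition for
consistency. It holds for Ornstein--Uhlenbeck processes, and it fails in the two examples
which were previously examined numerically, as well as in models of every order $(p,q)$
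with $p\geq2$.
\end{abstract}

\noindent\emph{AMS Subject Classification:} Primary: 62M10, 62F12. Secondary: 60G52, 60F17.

\smallskip
\noindent\emph{Keywords:} CARMA process, consistency, ergodic theorem, Laplace transform,
periodogram, stable L\'evy process, Whittle estimator

\section{Introduction}

The estimator of \citet{Whittle} fits a time series model by minimizing a weighted sum of
periodogram ordinates. For ARMA processes it is consistent when the variance is finite
\citep{Hannan}, and also when the noise is symmetric $\alpha$-stable \citep{MGKA}. For
continuous-time ARMA (CARMA) processes observed on a fixed grid, the two cases differ.
Consistency holds under finite second moments \citep{FMlight}. In the stable case,
\citet[Theorem 4.1]{FM} found that the Whittle function has a random limit, and they
inferred in their Theorem 4.6 that the estimator is in general not consistent. These two
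statements are the subject of this note.

The phenomenon behind them is older. Sample autocorrelations of discrete-time linear
processes with regularly varying noise converge to constants \citep{DR}, whereas
\citet{RSX} discovered that for sampled continuous-time stable moving averages the limit
is typically random. \citet{Drapatz} obtained the limit of the sample autocovariances for
regularly varying L\'evy noise. The proof of \citet{FM} builds on this theory. It
approximates the Whittle function by a finite combination of sample autocovariances, passes
to the limit, and then removes the approximation on the limit side. The main probabilistic
step is their Proposition A.1, for which the reader is asked to adapt the proof of Drapatz.
The failure of consistency is then read off from numerical plots for two models with $p=2$.

We compute the Laplace transform instead. If $Z$ is a centred Gaussian vector with
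covariance matrix $2T$, then
\[
 e^{-y^\top Ty}=\E\, e^{iZ^\top y}.
\]
The Whittle function is a positive quadratic form in the observations, so this identity
replaces it by a linear form, and linear forms of a stable process have explicit
characteristic functions. As $T$ is a Toeplitz matrix, $Z$ can be taken from a stationary
sequence, and the resulting exponent is an ergodic average up to an edge term. There is no
need to separate squares from cross products, to truncate the noise or the kernel, or to
use point processes or regular variation.

The Gaussian identity is classical. It is known in physics as the Hubbard--Stratonovich
transformation, and it underlies the relation between positive $\alpha/2$-stable and
symmetric $\alpha$-stable laws \citep[Proposition 1.3.1]{ST}. With independent multipliers
it is a familiar device for sums of squares. Transform methods for sums of powers of
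dependent heavy-tailed variables were developed by \citet{MMW} under mixing and
anti-clustering conditions. Approximating the weight function by trigonometric polynomials
is standard, see \citet{Hannan}. What we add is the use of \emph{correlated} multipliers
whose spectral density is the weight function. We do not know of an earlier proof of the
theorem along these lines.

The note is organized as follows. Section~\ref{sec:2} fixes the model, and
Section~\ref{sec:3} collects what we need about the weights of the Whittle function.
Section~\ref{sec:4} contains the proof of the limit theorem and the criterion for
consistency, which is applied first to Ornstein--Uhlenbeck processes and then to higher
orders. Section~\ref{sec:5} concludes. A normalizing constant is computed in the Appendix.

\subsection*{Notation}
We write $\|\cdot\|_\infty$ for the supremum norm and $\mathcal C(\Theta)$ for the
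continuous real functions on $\Theta$ with this norm. The positive and negative parts of a
function $h$ are $h^+$ and $h^-$. For functions of a frequency $\omega$, the symbol
$\propto$ means equality up to a nonzero factor which does not depend on $\omega$. All
integrals with respect to $\omega$ are over $[-\pi,\pi]$. The arrows $\toas$, $\toP$ and
$\toD$ stand for convergence almost surely, in probability and in distribution.

\section{Stable L\'evy processes and CARMA processes}\label{sec:2}

Fix $\alpha\in(0,2)$, $\sigma>0$ and a sampling distance $\Delta>0$. We use the notation
$S_\alpha(\sigma,\beta,\mu)$ of \citet{ST} for stable laws. Let $L^{(\alpha)}$ be a
two-sided L\'evy process with $L_1^{(\alpha)}\sim S_\alpha(\sigma,0,0)$. Its integrals
satisfy \citep[Property 3.2.2]{ST}
\begin{equation}\label{cf}
 \E\exp\Big(i\int_\R h(s)\,dL^{(\alpha)}_s\Big)
 =\exp\Big(-\sigma^\alpha\int_\R|h(s)|^\alpha\,ds\Big),\qquad h\in L^\alpha(\R).
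\end{equation}
The limit is expressed through a L\'evy process $L^{(\alpha/2)}$ with
\[
 L_1^{(\alpha/2)}\sim S_{\alpha/2}\big(\sigma^2(C_\alpha/C_{\alpha/2})^{2/\alpha},1,0\big),
 \qquad C_\alpha=\frac{1-\alpha}{\Gamma(2-\alpha)\cos(\pi\alpha/2)}\ \ (\alpha\neq1),
 \qquad C_1=\frac2\pi .
\]
Its paths are almost surely strictly increasing, and we read
$\int_0^\Delta h\,dL^{(\alpha/2)}$ as a Stieltjes integral over $(0,\Delta]$. Put
$m_\alpha:=\E|N|^\alpha$, where $N\sim\mathcal N(0,2)$. The above choice of scale says
precisely that, for bounded measurable $h\geq0$,
\begin{equation}\label{lt}
 \E\exp\Big(-\int_0^\Delta h(s)\,dL^{(\alpha/2)}_s\Big)
 =\exp\Big(-\sigma^\alpha m_\alpha\int_0^\Delta h(s)^{\alpha/2}\,ds\Big);
\end{equation}
see Appendix~\ref{app}.

Let $p\geq1$. For each $\vt$ in a parameter set $\Theta$, let $a_\vt$ be a monic real
polynomial of degree $p$ and $c_\vt\neq0$ a real polynomial of degree $q(\vt)<p$. Let
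$c(\vt)\in\R^p$ be the vector of coefficients of $1,z,\dots,z^{p-1}$ in $c_\vt$. Let
$A(\vt)$ be the companion matrix of $a_\vt$, with ones on the superdiagonal and the negated
coefficients of $1,z,\dots,z^{p-1}$ in its last row, and let $e_p$ be the last unit vector.
The stationary symmetric $\alpha$-stable CARMA$(p,q(\vt))$ process is
\[
 Y_t(\vt)=\int_\R g_\vt(t-s)\,dL_s^{(\alpha)},\qquad
 g_\vt(t)=c(\vt)^\top e^{A(\vt)t}e_p\,\1_{[0,\infty)}(t).
\]
The eigenvalues of $A(\vt)$ are assumed to have negative real parts, so $g_\vt$ is bounded
and decays exponentially. Since $e_p,A(\vt)e_p,\dots,A(\vt)^{p-1}e_p$ form a basis, we have
for $d\in\C^p$
\begin{equation}\label{contr}
 d^\top e^{A(\vt)u}e_p=0\ \text{ for all $u$ in an open interval}
 \quad\Longrightarrow\quad d=0 .
\end{equation}
The true parameter is $\vt_0$. We drop it from $Y$, $g$, $A$ and $c$, and we observe
$Y_\Delta,\dots,Y_{n\Delta}$.

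\section{The Whittle weights of the model with finite second moments}\label{sec:3}

The Whittle function takes its weights from the model in which $L^{(\alpha)}$ is replaced
by a standard Brownian motion. For $s\in(0,\Delta]$ put
\begin{equation}\label{G}
 G_\vt(s,\omega):=\sum_{j\in\Z}g_\vt(j\Delta-s)e^{-ij\omega}
 =c(\vt)^\top\big(e^{i\omega}I_p-e^{A(\vt)\Delta}\big)^{-1}e^{A(\vt)(\Delta-s)}e_p ,
\end{equation}
where $I_p$ is the identity matrix. The sampled Gaussian process has the autocovariances
and the spectral density
\begin{equation}\label{f}
 \gamma_\vt(k)=c(\vt)^\top e^{A(\vt)|k|\Delta}\,\Sigma(\vt)c(\vt),\qquad
 f_\vt(\omega)=\frac1{2\pi}\int_0^\Delta|G_\vt(s,\omega)|^2\,ds,
\end{equation}
where $\Sigma(\vt)=\int_0^\infty e^{A(\vt)u}e_pe_p^\top e^{A(\vt)^\top u}\,du$. By
\eqref{contr} and \eqref{G}, $f_\vt$ is strictly positive.

Let $\Pi^{(\Delta)}(z,\vt)$ be the transfer function of the filter which maps this process
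to its one-step prediction errors. It can be written out by means of the Kalman filter
(\citealp{SS}; \citealp[Section 3]{FM}), but we do not need that expression. The prediction
errors are uncorrelated, and their variance is given by Kolmogorov's formula
\citep[Theorem 5.8.1]{BD}. Hence the weights are
\begin{equation}\label{phi}
 \varphi_\vt(\omega):=|\Pi^{(\Delta)}(e^{i\omega},\vt)|^2=\frac{v_\vt}{f_\vt(\omega)},
 \qquad v_\vt=\exp\Big(\frac1{2\pi}\int\log f_\vt(\omega)\,d\omega\Big).
\end{equation}
In particular $\int\log\varphi_\vt\,d\omega=0$. We work under the hypotheses of \citet{FM}
and keep their numbering.

\begin{assumptionA}\leavevmode
\begin{itemize}\setlength{\itemsep}{0pt}
 \item[(A1)] $\Theta$ is a compact subset of a Euclidean space.
 \item[(A2)] $\vt_0$ is an interior point of $\Theta$.
 \item[(A3)] Every $a_\vt$ has all its zeros in the open left half-plane.
 \item[(A4)] $a_\vt$ and $c_\vt$ have no common zero.
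 \item[(A5)] The map $\vt\mapsto(c(\vt),A(\vt))$ is injective.
 \item[(A6)] The zeros of every $a_\vt$ have imaginary parts in $(-\pi/\Delta,\pi/\Delta)$.
 \item[(A7)] Distinct parameters give distinct functions $\Pi^{(\Delta)}(\cdot,\vt)$ on the
 unit circle.
 \item[(A8)] $A(\cdot)$ and $c(\cdot)$ are of class $C^3$.
\end{itemize}
\end{assumptionA}

By \eqref{G}--\eqref{phi}, $\varphi_\vt(\omega)$ is strictly positive, even in $\omega$,
jointly continuous, and continuously differentiable in $\vt$. Proportional spectral
densities have the same best linear predictor, and the converse follows from \eqref{phi}.
So (A7) says that no two of the $f_\vt$ are proportional.

\section{Whittle estimation in the $\alpha$-stable model}\label{sec:4}

With the periodogram $I_n(\omega)=(2\pi n)^{-1}|\sum_{k=1}^nY_{k\Delta}e^{ik\omega}|^2$ and
the frequencies $\omega_j=\pi j/n$, the Whittle function is
\[
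 W_n^{(\alpha)}(\vt):=\frac{\pi}{n^{2/\alpha}}\sum_{j=-n+1}^n
 |\Pi^{(\Delta)}(e^{i\omega_j},\vt)|^2I_n(\omega_j),\qquad\vt\in\Theta .
\]
The Whittle estimator $\widehat\vt_n$ is any measurable minimizer of $W_n^{(\alpha)}$.

\begin{theorem}[{\citealp[Theorem 4.1]{FM}}]\label{main}
Let Assumption A hold and put
\[
 W^{(\alpha)}(\vt):=\frac1{2\pi}\int_0^\Delta\bigg[\int|\Pi^{(\Delta)}(e^{i\omega},\vt)|^2\,
 \Big|\sum_{j\in\Z}g(j\Delta-s)e^{-ij\omega}\Big|^2d\omega\bigg]\,dL_s^{(\alpha/2)} .
\]
Then $W_n^{(\alpha)}\toD W^{(\alpha)}$ in $(\mathcal C(\Theta),\|\cdot\|_\infty)$ as
$n\to\infty$.
\end{theorem}

\begin{proof}
For an even continuous function $\varphi$ on $[-\pi,\pi]$ define
\begin{gather*}
 Q_n(\varphi):=\frac{\pi}{n^{2/\alpha}}\sum_{j=-n+1}^n\varphi(\omega_j)I_n(\omega_j),\qquad
 Q(\varphi):=\int_0^\Delta H(s,\varphi)\,dL_s^{(\alpha/2)},\\
 \text{where}\quad
 H(s,\varphi):=\frac1{2\pi}\int\varphi(\omega)\,|G_{\vt_0}(s,\omega)|^2\,d\omega .
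\end{gather*}
Both $Q_n$ and $Q$ are linear and increasing in $\varphi$, and
$W_n^{(\alpha)}(\vt)=Q_n(\varphi_\vt)$, $W^{(\alpha)}(\vt)=Q(\varphi_\vt)$. We first show that
\begin{equation}\label{goal}
 \E\, e^{-Q_n(\varphi)}\longrightarrow\E\, e^{-Q(\varphi)}
 \qquad\text{for every even continuous }\varphi>0 .
\end{equation}

\emph{Step 1: An exact formula.} Let $\varphi>0$ be a cosine polynomial of degree $m\leq n$.
Averaging over the $2n$ points $\omega_j$ integrates trigonometric polynomials of degree
less than $2n$ exactly, so
\[
 Q_n(\varphi)=\frac{n^{-2/\alpha}}{2\pi}\int\varphi(\omega)
 \Big|\sum_{k=1}^nY_{k\Delta}e^{ik\omega}\Big|^2d\omega .
\]
Let $Z=(Z_k)_{k\in\Z}$ be a centred stationary Gaussian sequence with spectral density
$\varphi/\pi$, independent of $L^{(\alpha)}$. For absolutely summable real $(x_k)$,
\begin{equation}\label{var}
 \frac12\operatorname{Var}\Big(\sum_kx_kZ_k\Big)
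 =\frac1{2\pi}\int\varphi(\omega)\Big|\sum_kx_ke^{ik\omega}\Big|^2d\omega
 \leq\|\varphi\|_\infty\sum_kx_k^2 .
\end{equation}
Consider
\[
 T_n:=n^{-1/\alpha}\sum_{k=1}^nZ_kY_{k\Delta},\qquad F_n(s):=\sum_{k=1}^nZ_k\,g(k\Delta-s).
\]
Given $L^{(\alpha)}$, the variable $T_n$ is $\mathcal N(0,2Q_n(\varphi))$. Given $Z$, it is
the stable integral of $n^{-1/\alpha}F_n$. Computing $\E e^{iT_n}$ in both ways, we obtain
from \eqref{cf}
\begin{equation}\label{exact}
 \E\, e^{-Q_n(\varphi)}=\E\exp\Big(-\frac{\sigma^\alpha}{n}\int_\R|F_n(s)|^\alpha\,ds\Big).
\end{equation}

\emph{Step 2: The ergodic theorem.} Put $F(s):=\sum_{k\in\Z}Z_k\,g(k\Delta-s)$. The series
converges locally uniformly almost surely, because $g$ decays exponentially. By
\eqref{var}, $F(s)\sim\mathcal N(0,2H(s,\varphi))$ for $s\in(0,\Delta]$. Shifting $s$ by
$\Delta$ amounts to shifting $Z$ by one step, and $Z$ is $m$-dependent, hence ergodic.
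Birkhoff's theorem gives
\begin{equation}\label{erg}
 \frac1n\int_0^{n\Delta}|F(s)|^\alpha\,ds\ \toas\ \int_0^\Delta\E|F(s)|^\alpha\,ds
 =m_\alpha\int_0^\Delta H(s,\varphi)^{\alpha/2}\,ds .
\end{equation}
To compare $F_n$ with $F$, let $J=(0,n\Delta]$. Then
\[
 F_n(s)-\1_J(s)F(s)=\sum_{k\in\Z}Z_k\,g(k\Delta-s)\big(\1_J(k\Delta)-\1_J(s)\big).
\]
By \eqref{var} and $\alpha<2$, we have $\E|\sum x_kZ_k|^\alpha\leq K\sum|x_k|^\alpha$ with
$K=m_\alpha\|\varphi\|_\infty^{\alpha/2}$. Substituting $t=k\Delta-s$ in the $k$-th term
yields
\begin{align*}
 \frac1n\,\E\int_\R|F_n-\1_JF|^\alpha\,ds
 &\leq K\int_\R|g(t)|^\alpha\,\frac1n\sum_{k\in\Z}\big|\1_J(k\Delta)-\1_J(k\Delta-t)\big|\,dt\\
 &\leq\frac{2K}{n}\int_\R|g(t)|^\alpha\Big(1+\frac{|t|}\Delta\Big)dt\longrightarrow0,
\end{align*}
since $J$ and $J+t$ differ only within two intervals of length $|t|$. The functional
$h\mapsto(\frac1n\int|h|^\alpha)^{1/\max(1,\alpha)}$ satisfies the triangle inequality.
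Hence $\frac1n\int_\R|F_n|^\alpha\,ds$ converges in probability to the right-hand side of
\eqref{erg}. Bounded convergence in \eqref{exact}, together with \eqref{lt}, proves
\eqref{goal} for positive cosine polynomials.

For an even continuous $\varphi>0$ and $\varepsilon>0$, the Weierstrass theorem provides a
cosine polynomial $\chi$ with $\chi\leq\varphi\leq(1+\varepsilon)\chi$. By monotonicity, all
limit points of $\E e^{-Q_n(\varphi)}$ lie between $\E e^{-(1+\varepsilon)Q(\varphi)}$ and
$\E e^{-Q(\varphi)/(1+\varepsilon)}$. Letting $\varepsilon\downarrow0$ gives \eqref{goal}.

\emph{Step 3: Convergence in $\mathcal C(\Theta)$.} Apply \eqref{goal} to
$\varphi=\sum_{r=1}^dt_r\varphi_{\vt_r}$, where the $t_r\geq0$ are not all zero. By the
continuity theorem for Laplace transforms on $\R_+^d$ \citep[Theorem 5.3]{Kallenberg}, the
finite-dimensional distributions of $W_n^{(\alpha)}$ converge to those of $W^{(\alpha)}$.
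Constant $\varphi$ show in the same way that $Q_n(1)\toD Q(1)$, so the sequence $Q_n(1)$ is
tight. Moreover,
\[
 |W_n^{(\alpha)}(\vt)|\leq Q_n(1)\|\varphi_\vt\|_\infty,\qquad
 |W_n^{(\alpha)}(\vt)-W_n^{(\alpha)}(\vt')|\leq Q_n(1)\|\varphi_\vt-\varphi_{\vt'}\|_\infty .
\]
The same bounds with $Q(1)$ show that $W^{(\alpha)}$ is continuous. By the
Arzel\`a--Ascoli theorem, on the event $\{Q_n(1)\leq R\}$ the function $W_n^{(\alpha)}$ lies
in a compact subset of $\mathcal C(\Theta)$ which depends only on $R$. Thus
$(W_n^{(\alpha)})$ is tight, and the theorem follows.
\end{proof}

\begin{remark}
Of Assumption A, the proof used only (A1), (A3) and the continuity of $A(\cdot)$ and
$c(\cdot)$. It also recovers the limit of the sample autocovariances, which was the input
of the earlier proof. Indeed,
$Q_n(\cos(h\,\cdot))=n^{-2/\alpha}\sum_{k=1}^{n-h}Y_{k\Delta}Y_{(k+h)\Delta}$ for
$0\leq h<n$, and \eqref{goal} gives joint convergence of $Q_n$ at the positive functions $1$
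and $2+\cos(h\,\cdot)$, $h=1,\dots,m$.
\end{remark}

Whether $\widehat\vt_n$ is consistent is now a deterministic question about the bounded
continuous functions
\[
 D_\vt(s):=H(s,\varphi_\vt)-H(s,\varphi_{\vt_0}),\qquad s\in(0,\Delta].
\]
Their integrals are positive. For $\vt\neq\vt_0$ the ratio $r=\varphi_\vt/\varphi_{\vt_0}$ is
not constant, by (A7), so \eqref{f} and \eqref{phi} give
\begin{equation}\label{mean}
 \int_0^\Delta D_\vt(s)\,ds=v_{\vt_0}\int(r-1)\,d\omega>v_{\vt_0}\int\log r\,d\omega=0 .
\end{equation}
In the stable model, consistency requires a pointwise inequality.

\begin{corollary}\label{crit}
Under Assumption A the following are equivalent:
\begin{itemize}\setlength{\itemsep}{0pt}
 \item[(i)] $\widehat\vt_n\toP\vt_0$;
 \item[(ii)] $D_\vt(s)\geq0$ for all $\vt\in\Theta$ and $s\in(0,\Delta]$;
 \item[(iii)] almost surely, $\vt_0$ is the unique minimizer of $W^{(\alpha)}$.
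\end{itemize}
If they fail, then $\P(W^{(\alpha)}(\vt)<W^{(\alpha)}(\vt_0))>0$ for some $\vt\in\Theta$.
\end{corollary}

\begin{proof}
Suppose that (ii) fails for some $\vt$. In
\[
 W^{(\alpha)}(\vt)-W^{(\alpha)}(\vt_0)
 =\int_0^\Delta D_\vt^+\,dL^{(\alpha/2)}-\int_0^\Delta D_\vt^-\,dL^{(\alpha/2)}
\]
the two integrals are independent, because $D_\vt^+D_\vt^-=0$. The second is a
nondegenerate positive stable variable and therefore unbounded. So the difference is
negative with positive probability. If (i) held, then
$(W_n^{(\alpha)},\widehat\vt_n)\toD(W^{(\alpha)},\vt_0)$, and the same difference would be
the weak limit of $W_n^{(\alpha)}(\vt)-W_n^{(\alpha)}(\widehat\vt_n)\geq0$. This proves the
last assertion and that (i) implies (ii).

Assume (ii). By \eqref{mean}, each $D_\vt$ with $\vt\neq\vt_0$ is positive on some interval.
On every strictly increasing path of $L^{(\alpha/2)}$ we therefore have
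$W^{(\alpha)}(\vt)>W^{(\alpha)}(\vt_0)$ for all $\vt\neq\vt_0$. This is (iii).

Assume (iii) and let $\varepsilon>0$. If $|\widehat\vt_n-\vt_0|\geq\varepsilon$, then
$W_n^{(\alpha)}$ belongs to the closed set
$\{w:\inf_{|\vt-\vt_0|\geq\varepsilon}w(\vt)\leq w(\vt_0)\}$. As $\Theta$ is compact,
$W^{(\alpha)}$ lies in this set with probability zero, and the portmanteau theorem gives (i).
\end{proof}

Condition (ii) does not involve $\alpha$ or $\sigma$. Also, (A2) has not been used so far.

\subsection{The Ornstein--Uhlenbeck case}

\begin{theorem}[{\citealp[Theorem 4.5]{FM}}]
Let $g_\vt(t)=e^{\vt t}\1_{[0,\infty)}(t)$, where $\Theta\subset(-\infty,0)$ is compact and
contains $\vt_0$. Then $\widehat\vt_n\toP\vt_0$.
\end{theorem}

\begin{proof}
Here $\Pi^{(\Delta)}(z,\vt)=1-e^{\vt\Delta}z$, so (A7) holds. By \eqref{G},
$D_\vt(s)=e^{2\vt_0(\Delta-s)}D_\vt(\Delta)$ has constant sign, and by \eqref{mean} it is
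nonnegative. Apply Corollary~\ref{crit}.
\end{proof}

\subsection{CARMA processes of higher order}

The next theorem and the examples after it prove Theorem 4.6 of \citet{FM} without
numerical computation.

\begin{theorem}\label{incons}
Let $p\geq2$ and let Assumption A hold. Suppose there is a vector $\eta\neq0$ such that,
along the line $\vt_t=\vt_0+t\eta$ and for small $|t|$, one of the following holds:
\begin{itemize}\setlength{\itemsep}{0pt}
 \item[(a)] $A(\vt_t)$ is constant and $c(\vt_t)$ is affine in $t$;
 \item[(b)] the order is $(2,0)$, the zeros of $a_{\vt_t}$ are real and distinct, one of
 them is constant, and the other has nonzero derivative at $t=0$.
\end{itemize}
Then, for every $\alpha\in(0,2)$, with positive probability $\vt_0$ does not minimize
$W^{(\alpha)}$, and the Whittle estimator is not consistent.
\end{theorem}

\begin{proof}
Suppose that condition (ii) of Corollary~\ref{crit} holds. Then $t\mapsto D_{\vt_t}(s)$ has
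a minimum at $t=0$. With $\psi:=\partial_t\varphi_{\vt_t}|_{t=0}$ this gives
\begin{equation}\label{score}
 H(s,\psi)=0\qquad\text{for all }s\in(0,\Delta].
\end{equation}
We derive a contradiction in each case.

(a) Let $\psi_k=\psi_{-k}=\frac1{2\pi}\int\psi(\omega)e^{ik\omega}\,d\omega$, and put
\[
 B(u):=\sum_{j,k\geq0}\psi_{j-k}\,g(u+j\Delta)g(u+k\Delta)\quad(u\geq0),\qquad
 M:=\sum_{k\in\Z}\psi_k\,e^{A|k|\Delta}.
\]
The function $B$ is a quadratic form in $e^{Au}e_p$, hence analytic, and
$B(u)=H(\Delta-u,\psi)=0$ for $u\in[0,\Delta)$. So it vanishes identically. In
$B(u)-B(u+\Delta)$ only the terms with $j=0$ or $k=0$ remain, whence
\[
 0=g(u)\sum_{k\in\Z}\psi_k\,g(u+|k|\Delta)=g(u)\;c^\top Me^{Au}e_p,\qquad u\geq0 .
\]
As $g\neq0$ on some interval, \eqref{contr} yields $c^\top M=0$. The range of $M$ in $\C^p$
is invariant under $A$. If $M\neq0$, it contains an eigenvector of $A$, that is, a vector
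$(1,\lambda,\dots,\lambda^{p-1})^\top$ with $a_{\vt_0}(\lambda)=0$. Then $c^\top M=0$ gives
$c_{\vt_0}(\lambda)=0$, contrary to (A4). Hence $M=0$.

Since $A$ and $\Sigma$ are constant along the line, \eqref{f} and \eqref{phi} now give
\[
 v_{\vt_t}\int\frac{\psi}{\varphi_{\vt_t}}\,d\omega=\sum_{k\in\Z}\psi_k\gamma_{\vt_t}(k)
 =c(\vt_t)^\top M\,\Sigma(\vt_0)\,c(\vt_t)=0 .
\]
Differentiating $\int\psi/\varphi_{\vt_t}\,d\omega=0$ at $t=0$ shows that
$\int\psi^2/\varphi_{\vt_0}^2\,d\omega=0$, so $\psi=0$.

Finally, $f_{\vt_t}=f_{\vt_0}+tf^{[1]}+t^2f^{[2]}$ is quadratic in $t$. Differentiating
$\varphi_{\vt_t}f_{\vt_t}=v_{\vt_t}$ and using $\psi=0$, we find $f^{[1]}=\rho f_{\vt_0}$ for
a constant $\rho$. Therefore
\[
 f_{\vt_t}\propto f_{\vt_0}+\frac{t^2}{1+\rho t}\,f^{[2]} .
\]
The last coefficient takes each small positive value on both sides of $t=0$. This
contradicts (A7).

(b) Write the zeros as $-x/\Delta$ and $-y/\Delta$, where $x,y>0$ are distinct and $y$ is
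fixed. We may use $x$ as the parameter along the line. The kernel at $u\geq0$ is a multiple
of $e^{-yu/\Delta}-e^{-xu/\Delta}$, so the autocovariance at lag $k$ is a multiple of
$e^{-y|k|}/y-e^{-x|k|}/x$. Put $\tau=\cos\omega$ and $\kappa(x)=\sinh(x)/x$. Summing the
geometric series gives
\[
 f_{\vt_t}\propto\frac{\kappa(y)}{\cosh y-\tau}-\frac{\kappa(x)}{\cosh x-\tau}
 \propto\frac{\tau+b(x)}{(\cosh x-\tau)(\cosh y-\tau)},
\]
where
\[
 b(x)=\kappa(y)\,\frac{\cosh x-\cosh y}{\kappa(x)-\kappa(y)}-\cosh y .
\]
Here $\tau+b(x)\neq0$ for $\tau\in[-1,1]$, because $f_{\vt_t}>0$. The ratio
\[
 \frac{\kappa'(x)}{\sinh x}=\frac{x\coth x-1}{x^2}=\sum_{k\geq1}\frac{2}{x^2+\pi^2k^2}
\]
is positive and decreasing. So $\cosh x$ is a convex function of the increasing variable
$\kappa(x)$. Its chord slopes increase, and thus $b'(x)\geq0$. It follows that
\[
 \ell(\tau):=\partial_x\log\varphi_{\vt_t}
 =\text{const}+\frac{\sinh x}{\cosh x-\tau}-\frac{b'(x)}{\tau+b(x)}
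\]
is strictly increasing in $\tau$. From now on $x$ has its true value and $b=b(x)$. By
\eqref{phi}, $\int\ell(\tau)\,d\omega=0$, so $\ell$ changes sign at a single point
$\tau_0\in(-1,1)$. At $s=\Delta$ we have
\[
 |G_{\vt_0}(\Delta,\omega)|^2\propto
 \Big|\frac1{1-e^{-y-i\omega}}-\frac1{1-e^{-x-i\omega}}\Big|^2
 \propto\frac1{(\cosh x-\tau)(\cosh y-\tau)} .
\]
Since $\psi\propto\ell\,\varphi_{\vt_0}$, the number $H(\Delta,\psi)$ is a nonzero multiple of
\[
 \int\frac{\ell(\tau)}{\tau+b}\,d\omega
 =\int\ell(\tau)\Big(\frac1{\tau+b}-\frac1{\tau_0+b}\Big)d\omega .
\]
The last integrand is negative whenever $\tau\neq\tau_0$. This contradicts \eqref{score}.
\end{proof}

\begin{example}[$q=0$]
Example 4.7 of \citet{FM} has $a_\vt(z)=(z-\vt)(z+2)$, $c_\vt(z)=\vt-2$ and $\vt_0=-3$. It
falls under case (b) for every $\Delta$. Assumption A holds, for instance, on
$\Theta=[-7/2,-5/2]$. Indeed, $\gamma_\vt(k)$ contains the exponential $e^{\vt\Delta|k|}$
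with a nonzero coefficient and no other $\gamma_{\vt'}$ does, which gives (A7).

To reach an order $p\geq3$, multiply $a_\vt$ by $(z+R)^{p-2}$ and $c_\vt$ by $R^{p-2}$,
where $R>4$. Assumption A holds for the same reason. The new kernel is the convolution of
the continuous function $g_\vt$ with the gamma density of shape $p-2$ and rate $R$. As
$R\to\infty$, it converges pointwise to $g_\vt$ and is bounded by a fixed multiple of
$e^{-t}\1_{[0,\infty)}(t)$. By dominated convergence, the new $f_\vt$ and $\varphi_\vt$
converge uniformly in $\omega$ to the old ones, and the new $D_\vt(s)$ converges to the old
one. The latter is negative for some $\vt$ and $s$. So the Whittle estimator is inconsistent
for all large $R$.
\end{example}

\begin{example}[$q\geq1$]
Case (a) applies whenever one coordinate of $\vt$ is a moving average coefficient and enters
the model nowhere else. This covers, at every parameter allowed by Assumption A, the
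CARMA$(2,1)$ model of \citet{GKM} which is Example 4.8 of \citet{FM}.

Such models exist for all $1\leq q<p$. Take $a_\vt(z)=(z+1)^p$, $c_\vt(z)=z^q+\vt$,
$\Theta=[2,4]$ and $\vt_0=3$. Only (A7) needs an argument. The continuous-time
autocovariance function is $e^{-|t|}$ times a polynomial in $|t|$, so it is determined by its
values on $\Delta\Z$. Its Fourier transform is $|c_\vt(i\xi)|^2/(1+\xi^2)^p$. Hence
$f_\vt\propto f_{\vt'}$ forces $|c_\vt(i\xi)|^2$ and $|c_{\vt'}(i\xi)|^2$ to be proportional.
These are monic polynomials in $\xi$ with constant terms $\vt^2$ and $\vt'^2$, so $\vt=\vt'$.
\end{example}

\section{Conclusion}\label{sec:5}

The limit theorem for the Whittle function follows from the identity \eqref{exact} and the
ergodic theorem for a finitely dependent Gaussian sequence. The proof also explains the form
of the limit. A normal variable of variance $2H$ has $\alpha$-th absolute moment
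$m_\alpha H^{\alpha/2}$, which accounts for both the index $\alpha/2$ and the scale of
$L^{(\alpha/2)}$.

With finite second moments, the positions $s$ within a sampling interval are weighted by
Lebesgue measure, and \eqref{mean} identifies $\vt_0$. In the stable model they are weighted
by the random measure $dL_s^{(\alpha/2)}$, so $\vt_0$ has to be optimal for each position
separately. This is true for Ornstein--Uhlenbeck processes, and it fails in suitable models
of every order $(p,q)$ with $p\geq2$.

The argument relies on exact stability through \eqref{cf}. It therefore does not replace the
results of \citet{Drapatz} for noise which is only regularly varying.

\appendix
\section{The Laplace transform of the limiting integral}\label{app}

We verify \eqref{lt}. By Property 3.2.2 of \citet{ST}, the integral
$X=\int_0^\Delta h\,dL^{(\alpha/2)}$ has the law $S_{\alpha/2}(\varsigma,1,0)$ with
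\[
 \varsigma^{\alpha/2}=\frac{\sigma^\alpha C_\alpha}{C_{\alpha/2}}\int_0^\Delta h(s)^{\alpha/2}\,ds .
\]
By their Proposition 1.2.12, $\E e^{-X}=\exp(-\varsigma^{\alpha/2}/\cos(\pi\alpha/4))$. The
definition of the constants gives $C_{\alpha/2}\cos(\pi\alpha/4)=1/\Gamma(1-\alpha/2)$, and
the reflection formula gives $C_\alpha=\frac2\pi\Gamma(\alpha)\sin(\pi\alpha/2)$ for all
$\alpha\in(0,2)$. Using reflection once more and then the duplication formula, we obtain
\[
 \frac{C_\alpha}{C_{\alpha/2}\cos(\pi\alpha/4)}=\frac{2\Gamma(\alpha)}{\Gamma(\alpha/2)}
 =\frac{2^\alpha}{\sqrt\pi}\,\Gamma\Big(\frac{\alpha+1}2\Big)=m_\alpha ,
\]
which is \eqref{lt}.

\end{document}
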